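\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\title{The sharp growth factor in Gaussian elimination for\\ Higham matrices with Stieltjes parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Higham matrix has the form $A=B+\ii C$ with $B$ and $C$ real symmetric positive definite. Its growth factor in Gaussian elimination is less than $2$, and this constant is optimal. In finite difference problems and resistor--capacitor networks, $B$ and $C$ are often Stieltjes matrices, that is, their off-diagonal entries are also nonpositive. We show that under this hypothesis the constant can be lowered to $(1+\sqrt2)/2\approx1.2071$. Examples of every order $n\ge3$, and diagonally dominant five-point examples, show that it can be lowered no further. If $\kappa$ is the larger of the condition numbers of $B$ and $C$ after optimal diagonal scaling, the largest growth factor for $n\geq 3$ is exactly $1+\frac{\sqrt2-1}{2}\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^2$. We also express the worst growth factor of $e^{\ii\alpha}P+e^{-\ii\alpha}Q$, for Stieltjes $P,Q$ of order $n\ge3$ and $0<\alpha<\pi/2$, as an elementary maximum over two circular segments. It equals $1$ if and only if $\alpha\le\pi/8$.
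\end{abstract}

\section{Introduction}\label{sec1}

Many discretized models of damped waves, diffusion and alternating currents lead to a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A=B+\ii C\in\mathbb{C}^{n\times n},
\end{equation}
in which $B$ and $C$ are real and symmetric. When both are positive definite, $A$ is called a \emph{Higham matrix}. Let $A^{(k)}=(a^{(k)}_{jl})_{j,l>k}$ be the active matrix after $k$ steps of Gaussian elimination without pivoting, with $A^{(0)}=A$. The stability of the elimination is governed by the growth factor
\[
\rho_n(A)=\frac{\max_{0\le k<n}\max_{j,l>k}|a^{(k)}_{jl}|}{\max_{j,l}|a_{jl}|}.
\]

Higham \cite{Higham} proposed the bound $2$ for this class and showed that no smaller constant is possible. George, Ikramov and Kucherov \cite{GIK} proved the bound $3$, Lin \cite{Lin} lowered it to $2\sqrt2$, and Drury \cite{Drury} obtained $2$. For $B=I$, Ikramov and Kucherov \cite{IK} had proved the bound $(1+\sqrt{17})/4$.

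Guo, Gu and Li \cite{GGL} brought in the spectral condition numbers of the two parts through Wielandt's inequality, and stated the refinement
\begin{equation}\label{eq:GGL}
\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2}=1+\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2,
\qquad \kappa=\max\{\kappa(B),\kappa(C)\}.
\end{equation}
Recently, Zhang \cite{Zhang} described gaps in their argument, proved \eqref{eq:GGL} for Higham matrices, and showed that equality holds for
\begin{equation}\label{eq:old}
B=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad
C=\begin{pmatrix}1&-r\\ -r&1\end{pmatrix},\qquad r=\frac{\kappa-1}{\kappa+1}.
\end{equation}

The example \eqref{eq:old} depends on a positive off-diagonal entry. The problem on which \eqref{eq:GGL} is illustrated in \cite{GGL} has no such entry. Both of its parts are \emph{Stieltjes matrices}: real symmetric positive definite matrices with nonpositive off-diagonal entries. This structure is typical of five-point schemes, also with variable coefficients, and of resistor--capacitor networks. We ask how far \eqref{eq:GGL} can be improved for such matrices. To our knowledge, no better bound was available for them.

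Two tools of the real theory are missing here. First, the sign condition is destroyed by elimination. For instance,
\[
B=\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},\quad C=I
\qquad\text{give}\qquad a^{(1)}_{23}=\frac{-3+\ii}{10}.
\]
Second, there is no maximum principle, since a resistor--capacitor network can amplify voltage \cite{Epstein}.

In this work we prove that, if $B$ and $C$ are Stieltjes matrices, then
\begin{equation}\label{eq:new}
\rho_n(A)\le1+\frac{\sqrt2-1}{2}\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2<\frac{1+\sqrt2}{2}.
\end{equation}
The last constant is optimal for every $n\ge3$. The condition numbers may be taken after diagonal scaling of $B$ and of $C$, and with that meaning the first inequality is attained for every $\kappa\ge1$ and $n\ge3$.

The right angle between the two parts plays no special role in our method. For $0<\alpha<\pi/2$ put
\[
\St_n(\alpha)=\{e^{\ii\alpha}P+e^{-\ii\alpha}Q:\ P,Q\text{ are Stieltjes matrices of order }n\}.
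\]
Up to a scalar factor, $\alpha=\pi/4$ is the case above, and larger angles cover complex shifted Helmholtz matrices \cite{Erlangga}. We determine, up to its boundary, the set of values that a pivot can take when the corresponding diagonal entry of $A\in\St_n(\alpha)$ is prescribed. For $n\ge3$ this leads to the exact supremum $G(\alpha)$ of $\rho_n$ on $\St_n(\alpha)$, given by the elementary maximum \eqref{eq:G}. In particular,
\[
G(\alpha)=1\iff\alpha\le\frac\pi8,\qquad
G(\alpha)=\frac1{4\sin\alpha\,(1-\sin\alpha)}\quad\text{if }\sin\alpha\ge\frac{\sqrt5-1}2.
\]
Without a sign condition, Drury's inequality \cite{Drury} bounds the growth of the pivots by $\sec^2\alpha$. The closest result for networks is due to Muranova \cite[Theorem 10]{Muranova}. If all admittances have argument in $[-\alpha,\alpha]$, she bounds the modulus of the effective admittance by $\sec^2\alpha$ times the sum of the moduli of the admittances at the source. We find the optimal constant in that inequality too.

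The proof tests the eliminated equations against a piecewise linear function of their solution. Nonlinear test functions are standard in the $L^p$ theory of operators with complex coefficients \cite{CM}, and ours is a $\delta$-monotone map in the sense of Kovalev \cite{Kovalev}. The new point is a choice of map that is optimal for all the edges at the pivot simultaneously.

Section \ref{sec2} contains the bounds and the matrices that show their sharpness. Section \ref{sec3} treats five-point matrices, including the test problem of \cite{GGL}, and shows what happens when the sign condition is relaxed. Section \ref{sec4} concludes.

\section{Results}\label{sec2}

Throughout, $0<\alpha<\pi/2$ and $\beta=\pi/2-\alpha$. We write $\uv_j$ for the coordinate vectors, and
\[
\Sigma_\gamma=\{te^{\ii\theta}:\ t\ge0,\ |\theta|\le\gamma\}.
\]
Thus $\RE(\bar yz)\ge0$ whenever $y\in\Sigma_\alpha$ and $z\in\Sigma_\beta$. For a real symmetric positive definite matrix $H$, its \emph{scaled condition number} is
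\[
\kappa_s(H)=\inf\{\kappa(DHD):\ D\text{ positive diagonal}\}\le\kappa(H).
\]
By eigenvalue interlacing, $\kappa_s$ does not increase on passing to a principal submatrix. We begin with three known facts.

\begin{lemma}[Wielandt's inequality; see {\cite[Lemma 2.1]{Zhang}}]\label{lem:W}
If $H=\begin{pmatrix}H_{11}&h\\ h^\top&\eta\end{pmatrix}$ is real symmetric positive definite, with $\eta$ a scalar, then
\[
h^\top H_{11}^{-1}h\le\Bigl(\frac{\kappa(H)-1}{\kappa(H)+1}\Bigr)^2\eta .
\]
\end{lemma}

The ratio $h^\top H_{11}^{-1}h/\eta$ is invariant under diagonal scaling, so $\kappa(H)$ may be replaced here by $\kappa_s(H)$.

\begin{lemma}[cf.\ \cite{Higham}]\label{lem:H}
Gaussian elimination on $A\in\St_n(\alpha)$ meets no zero pivot. If $\alpha\le\pi/4$, every active matrix has an entry of largest modulus on its diagonal.
\end{lemma}

\begin{proof}
Since $\RE x^*Ax>0$ for $x\ne0$, all principal submatrices are nonsingular. An active matrix $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is symmetric, so $S=e^{\ii\alpha}P'+e^{-\ii\alpha}Q'$ with $P',Q'$ real symmetric. For real $z\neq0$, let $x$ have blocks $-A_{11}^{-1}A_{12}z$ and $z$. Then $z^\top Sz=x^*Ax$, whence $z^\top P'z=x^*Px>0$ and $z^\top Q'z=x^*Qx>0$. Therefore $|p'_{jl}|\le(p'_{jj}+p'_{ll})/2$, and likewise for $Q'$. For real $p,q$ we have $|pe^{\ii\alpha}+qe^{-\ii\alpha}|^2=p^2+q^2+2pq\cos2\alpha$. If $\cos2\alpha\ge0$, this gives $|s_{jl}|\le|s_{jj}+s_{ll}|/2$.
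\end{proof}

Call a real vector an \emph{edge vector} if it has either one nonzero entry, or two nonzero entries of opposite signs.

\begin{lemma}[cf.\ \cite{Boman}]\label{lem:edge}
A Stieltjes matrix is a sum of matrices $gg^\top$, where the $g$ are edge vectors with distinct supports.
\end{lemma}

\begin{proof}
A Stieltjes matrix $P$ has an entrywise nonnegative inverse \cite{Varga}, so $d=P^{-1}(1,\dots,1)^\top$ is positive. Comparing entries gives
\[
P=\sum_{j<l}|p_{jl}|\,d_jd_l\Bigl(\frac{\uv_j}{d_j}-\frac{\uv_l}{d_l}\Bigr)\Bigl(\frac{\uv_j}{d_j}-\frac{\uv_l}{d_l}\Bigr)^{\!\top}+\sum_j\frac{\uv_j\uv_j^\top}{d_j}.\qedhere
\]
\end{proof}

For $y\in\Sigma_\alpha\setminus\{0\}$ define the \emph{lens}
\[
L(y)=\{(y^{-1}+\zeta)^{-1}:\ \zeta\in\Sigma_\alpha\}\cup\{0\}\subset\Sigma_\alpha.
\]
In electrical terms, it consists of the admittances obtained by putting $y$ in series with an impedance from $\Sigma_\alpha$. Since $\Sigma_\alpha$ is defined by the two inequalities $\RE(e^{\pm\ii\beta}\zeta)\ge0$, we have
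\begin{equation}\label{eq:lens}
L(y)=\bigl\{z:\ \RE(e^{\mp\ii\beta}z)\ge|z|^2\,\RE(e^{\pm\ii\beta}/y)\text{ for both signs}\bigr\}.
\end{equation}
The two coefficients of $|z|^2$ are nonnegative and not both zero, so $L(y)$ is compact and convex. Also $L(ty)=tL(y)$ for $t>0$, and $L(\bar y)$ is the complex conjugate of $L(y)$. Denote the support function of the lens by
\[
h_y(\theta)=\max_{z\in L(y)}\RE(e^{-\ii\theta}z)\ge0 .
\]
The next lemma is the key step.

\begin{lemma}\label{lem:map}
Let $|\theta|\le\pi-\beta$. There is a map $\varphi:\mathbb C\to\mathbb C$ such that, for all $z,w\in\mathbb C$,
\begin{enumerate}
\item[\rm(a)] $\varphi(tw)=t\varphi(w)$ for $t\ge0$;
\item[\rm(b)] $(\varphi(z)-\varphi(w))\,\overline{(z-w)}\in\Sigma_\beta$;
\item[\rm(c)] $\RE\bigl[\bar y\,(e^{\ii\theta}+\varphi(w))(1-\bar w)\bigr]\le h_y(\theta)$ for every $y\in\Sigma_\alpha\setminus\{0\}$.
\end{enumerate}
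\end{lemma}

\begin{proof}
Put
\[
u_1=e^{\ii(\theta+\alpha)/2},\qquad u_2=\ii u_1,\qquad v_1=e^{\ii(\theta-\alpha)/2},\qquad v_2=-\ii v_1 .
\]
The rays through these points cut the plane into four closed convex sectors. They are the right-angled sectors $U$, spanned by $u_1,u_2$, and $V$, spanned by $v_1,v_2$, and the sectors $W_j$, spanned by $u_j,v_j$ for $j=1,2$, whose angles are $\alpha$ and $\pi-\alpha$. Define
\[
\varphi(w)=e^{\ii\beta}w\ \text{ on }U,\qquad \varphi(w)=e^{-\ii\beta}w\ \text{ on }V,
\]
and extend $\varphi$ real-linearly to each $W_j$ from its two boundary rays. The map is continuous and satisfies (a).

Since $u_j\bar v_j=\pm e^{\ii\alpha}$ and $\alpha+\beta=\pi/2$, we have $e^{\ii\beta}u_j\bar v_j+e^{-\ii\beta}v_j\bar u_j=0$. Hence, for all real $\lambda,\mu$,
\begin{equation}\label{eq:cross}
(\lambda e^{\ii\beta}u_j+\mu e^{-\ii\beta}v_j)\,\overline{(\lambda u_j+\mu v_j)}=\lambda^2e^{\ii\beta}+\mu^2e^{-\ii\beta}.
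\end{equation}
Thus each of the four real-linear maps $T$ that make up $\varphi$ satisfies $T(\xi)\bar\xi\in\Sigma_\beta$ for \emph{every} $\xi\in\mathbb C$. Cutting the segment from $w$ to $z$ at the four rays shows that $\varphi(z)-\varphi(w)$ is a convex combination of the four values $T(z-w)$. This proves (b).

In (c) we may take $y=e^{\ii\gamma}$ with $|\gamma|\le\alpha$. Denote the left-hand side by $E(w)$. By the construction and \eqref{eq:cross}, every $w$ can be written as $u+v$, with $u\in U$ and $v\in V$, in such a way that
\[
\varphi(w)=e^{\ii\beta}u+e^{-\ii\beta}v,\qquad \varphi(w)\bar w=e^{\ii\beta}|u|^2+e^{-\ii\beta}|v|^2 .
\]
Consequently,
\begin{align*}
E(w)=\cos(\theta-\gamma)&+\RE\bigl[(e^{\ii(\beta-\gamma)}-e^{\ii(\gamma-\theta)})u\bigr]-|u|^2\sin(\alpha+\gamma)\\
&+\RE\bigl[(e^{-\ii(\beta+\gamma)}-e^{\ii(\gamma-\theta)})v\bigr]-|v|^2\sin(\alpha-\gamma).
\end{align*}
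Write $u=|u|e^{\ii(\theta/2+t)}$ and $v=|v|e^{\ii(\theta/2-t')}$ with $t,t'\in[\alpha/2,(\alpha+\pi)/2]$, and set
\[
\delta=\gamma-\frac{\theta+\beta}2,\qquad \delta'=-\gamma+\frac{\theta-\beta}2 .
\]
The formula for a difference of cosines gives
\begin{equation}\label{eq:E}
\begin{split}
E(w)=\cos(\theta-\gamma)&+\Bigl[2|u|\sin(t+\tfrac\beta2)\sin\delta-|u|^2\sin(\alpha+\gamma)\Bigr]\\
&+\Bigl[2|v|\sin(t'+\tfrac\beta2)\sin\delta'-|v|^2\sin(\alpha-\gamma)\Bigr].
\end{split}
\end{equation}
Both $t+\beta/2$ and $t'+\beta/2$ lie in $[\pi/4,3\pi/4]$, so their sines are positive. The assumption on $\theta$ gives
\[
-\pi<\delta\le\alpha+\gamma,\qquad -\pi<\delta'\le\alpha-\gamma .
\]
Moreover $\delta+\delta'=-\beta<0$, so at most one of $\delta,\delta'$ is positive.

If neither is positive, both brackets in \eqref{eq:E} are nonpositive. Then $E(w)\le\cos(\theta-\gamma)\le h_y(\theta)$, because $y\in L(y)$.

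Suppose that $\delta>0$, and put $\omega=\alpha+\gamma\in[\delta,\pi)$. The second bracket is nonpositive and the first is at most $\sin^2\delta/\sin\omega$. Since $\theta-\gamma=\omega-2\delta-\pi/2$, we obtain
\[
E(w)\le\sin(\omega-2\delta)+\frac{\sin^2\delta}{\sin\omega}=\frac{\sin^2(\omega-\delta)}{\sin\omega}=\RE(e^{-\ii\theta}z_0),
\qquad z_0=e^{\ii(\gamma-\delta)}\frac{\sin(\omega-\delta)}{\sin\omega}.
\]
Either $\delta=\omega$ and $z_0=0$, or
\[
z_0^{-1}=e^{-\ii\gamma}+\frac{\sin\delta}{\sin(\omega-\delta)}\,e^{\ii\alpha}.
\]
In both cases $z_0\in L(y)$, which proves (c).

Finally, replacing $(\gamma,\theta)$ by $(-\gamma,-\theta)$ exchanges the roles of the two brackets, and $h_{\bar y}(-\theta)=h_y(\theta)$. So the case $\delta'>0$ follows in the same way.
\end{proof}

\begin{theorem}\label{th:lens}
Let $A=\sum_g y_g\,gg^\top$ be a finite sum, where the $g\in\mathbb R^m$ are edge vectors and $y_g\in\Sigma_\alpha\setminus\{0\}$. If $Ax=s\uv_m$ and $x_m=1$, then $s$ belongs to the Minkowski sum
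\[
\sum_g g_m^2\,L(y_g).
\]
\end{theorem}

\begin{proof}
The Minkowski sum is compact and convex, so it suffices to show that
\begin{equation}\label{eq:support}
\RE(e^{-\ii\theta}s)\le\sum_g g_m^2\,h_{y_g}(\theta)\qquad(|\theta|\le\pi).
\end{equation}
We have $s=x^*Ax=\sum_gy_g|g^\top x|^2\in\Sigma_\alpha$. For $|\theta|>\pi-\beta=\pi/2+\alpha$, the left-hand side is therefore nonpositive and \eqref{eq:support} holds.

For the remaining $\theta$, take $\varphi$ from Lemma \ref{lem:map} and define $f\in\mathbb C^m$ by $f_l=\varphi(x_l)$ for $l<m$ and $f_m=-e^{\ii\theta}$. Then
\begin{equation}\label{eq:test}
-\RE(e^{-\ii\theta}s)=\RE\,(Ax)^*f=\sum_g\RE\bigl[\bar y_g\,(g^\top f)\,\overline{(g^\top x)}\bigr].
\end{equation}
If $g_m=0$, then (a) gives $g^\top x=z-w$ and $g^\top f=\varphi(z)-\varphi(w)$, where $z,w$ are nonnegative multiples of entries of $x$. By (b), this term of \eqref{eq:test} is nonnegative. If $g_m\ne0$, then (a) gives
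\[
g^\top x=g_m(1-w),\qquad g^\top f=-g_m\bigl(e^{\ii\theta}+\varphi(w)\bigr)
\]
for some $w\in\mathbb C$. By (c), this term is at least $-g_m^2h_{y_g}(\theta)$. Summing proves \eqref{eq:support}.
\end{proof}

We first record the consequence for networks. Consider a finite connected graph whose edges carry admittances in $\Sigma_\alpha\setminus\{0\}$. Hold a source vertex at potential $1$ and a nonempty set of other vertices at potential $0$, and impose Kirchhoff's law elsewhere. The current leaving the source is the \emph{effective admittance}.

\begin{corollary}\label{cor:net}
If the edges at the source have admittances $y_1,\dots,y_d$, the effective admittance $s$ satisfies
\[
|s|\le c_\alpha\sum_{j=1}^d|y_j|,\qquad
c_\alpha=\begin{cases}1,&\alpha\le\pi/4,\\ 1/\sin2\alpha,&\alpha>\pi/4.\end{cases}
\]
The constant $c_\alpha$ is optimal for every $\alpha$.
\end{corollary}

\begin{proof}
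Apply Theorem \ref{th:lens} to the weighted Laplacian with the grounded rows and columns deleted. It gives $s\in L(y_1)+\dots+L(y_d)$. The angle between $y^{-1}$ and any $\zeta\in\Sigma_\alpha$ is at most $2\alpha$, so $|y^{-1}+\zeta|\ge1/(c_\alpha|y|)$. This proves the bound. For $\alpha\le\pi/4$, a single edge gives equality. For $\alpha>\pi/4$, take an edge of admittance $e^{\ii\alpha}$ at the source, in series with an edge of admittance $e^{-\ii\alpha}/|\cos2\alpha|$.
\end{proof}

As $\alpha\to\pi/2$, the constant $c_\alpha$ has order $\sec\alpha$, whereas the constant in \cite{Muranova} is $\sec^2\alpha$.

We return to Gaussian elimination. Write $L=L(e^{\ii\alpha})$. By \eqref{eq:lens}, this is the circular segment
\begin{equation}\label{eq:L}
L=\{z:\ |z-Re^{\ii\beta}|\le R,\ \ \RE(e^{\ii\beta}z)\ge0\},\qquad R=\frac1{2\sin2\alpha}.
\end{equation}

\begin{theorem}\label{th:pivot}
{\rm(i)} If $A=e^{\ii\alpha}P+e^{-\ii\alpha}Q\in\St_n(\alpha)$ and $j>k$, then
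\[
a^{(k)}_{jj}=p_{jj}z+q_{jj}\bar w\qquad\text{for some }z,w\in L .
\]
{\rm(ii)} Let $p,q>0$, and let $z,w$ be interior points of $L$. There is a matrix $A\in\St_3(\alpha)$ whose entry of largest modulus is $a_{33}=pe^{\ii\alpha}+qe^{-\ii\alpha}$ and for which $a^{(2)}_{33}=pz+q\bar w$.
\end{theorem}

\begin{proof}
(i) Pass to the principal submatrix with indices $1,\dots,k,j$. There is a vector $x$ with $x_j=1$ and $Ax=a^{(k)}_{jj}\uv_j$. Decompose $P$ and $Q$ by Lemma \ref{lem:edge}. The numbers $g_j^2$ add up to $p_{jj}$ in the first decomposition and to $q_{jj}$ in the second. Theorem \ref{th:lens} and the convexity of $L$ give the claim.

(ii) We have $z^{-1}=e^{-\ii\alpha}+\xi^{-1}$ and $w^{-1}=e^{-\ii\alpha}+\eta^{-1}$ for interior points $\xi,\eta$ of $\Sigma_\alpha$. For $\varepsilon>0$ let
\[
A=\begin{pmatrix}
\varepsilon^2(e^{\ii\alpha}+\xi)&0&-\varepsilon\sqrt p\,e^{\ii\alpha}\\
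0&\varepsilon^2(e^{-\ii\alpha}+\bar\eta)&-\varepsilon\sqrt q\,e^{-\ii\alpha}\\
-\varepsilon\sqrt p\,e^{\ii\alpha}&-\varepsilon\sqrt q\,e^{-\ii\alpha}&pe^{\ii\alpha}+qe^{-\ii\alpha}
\end{pmatrix}.
\]
Both $\xi$ and $\bar\eta$ are combinations of $e^{\pm\ii\alpha}$ with positive coefficients. Hence $P$ is the sum of $gg^\top$, where $g=(-\varepsilon,0,\sqrt p)^\top$, and a matrix $\operatorname{diag}(d_1,d_2,0)$ with $d_1,d_2>0$. So $P$ is a Stieltjes matrix, and similarly so is $Q$. The last pivot is
\[
p\,\frac{e^{\ii\alpha}\xi}{e^{\ii\alpha}+\xi}+q\,\frac{e^{-\ii\alpha}\bar\eta}{e^{-\ii\alpha}+\bar\eta}=pz+q\bar w ,
\]
and $a_{33}$ has the largest modulus when $\varepsilon$ is small.
\end{proof}

Theorem \ref{th:pivot} shows that the growth of the diagonal entries is governed by
\begin{equation}\label{eq:G}
G(\alpha)=\max\left\{\frac{|pz+q\bar w|}{|pe^{\ii\alpha}+qe^{-\ii\alpha}|}:\ z,w\in L,\ \ p,q\ge0,\ \ p+q=1\right\}.
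\end{equation}
Taking $z=w=e^{\ii\alpha}$ gives $G(\alpha)\ge1$.

\begin{lemma}\label{lem:G}
We have $G(\alpha)=1$ if and only if $\alpha\le\pi/8$. If $\sin\alpha\ge(\sqrt5-1)/2$, then
\[
G(\alpha)=\frac1{4\sin\alpha\,(1-\sin\alpha)}.
\]
In particular, $G(\pi/4)=(1+\sqrt2)/2$.
\end{lemma}

\begin{proof}
Write $a=pe^{\ii\alpha}+qe^{-\ii\alpha}$ and $s=pz+q\bar w$. If $z=(e^{-\ii\alpha}+\zeta)^{-1}\in L$, then $e^{\ii\alpha}-z=e^{\ii\alpha}\zeta z\in\Sigma_{3\alpha}$. The inclusion also holds for $z=0$. For $\alpha\le\pi/8$ it follows that $a-s\in\Sigma_{3\alpha}$. Since $a+s\in\Sigma_\alpha$ and $4\alpha\le\pi/2$,
\[
|a|^2-|s|^2=\RE\bigl[(a-s)\overline{(a+s)}\bigr]\ge0 .
\]

For $\alpha>\pi/8$, take $w=e^{\ii\alpha}$ and $z=(e^{-\ii\alpha}+te^{\ii\alpha})^{-1}$ with $t>0$. As $p\to0$,
\[
|a|^2-|s|^2=2p\,\RE\frac{te^{4\ii\alpha}}{1+te^{2\ii\alpha}}+O(p^2).
\]
As $t$ varies, the argument of the fraction runs through $(2\alpha,4\alpha)$, and this interval meets $(\pi/2,3\pi/2)$. So $|s|>|a|$ for a suitable $t$ and small $p$.

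For the formula, put $\sigma=\sin\alpha$, $c=\cos\alpha$ and $d=p-q$. Then $|a|^2=c^2+d^2\sigma^2$, and \eqref{eq:L} gives
\[
|s|\le R(1+\ell),\qquad \ell=|pe^{\ii\beta}+qe^{-\ii\beta}|=\sqrt{\sigma^2+d^2c^2}\le\sigma+\frac{d^2c^2}{2\sigma}.
\]
The hypothesis $\sigma^2+\sigma\ge1$ is equivalent to $c^4\le(1+\sigma)\sigma^3$. Hence
\[
(1+\ell)^2\le(1+\sigma)^2+\frac{d^2c^2(1+\sigma)}{\sigma}\le(1+\sigma)^2\Bigl(1+\frac{d^2\sigma^2}{c^2}\Bigr)=\frac{(1+\sigma)^2}{c^2}|a|^2 .
\]
Thus $G(\alpha)\le R(1+\sigma)/c=1/(4\sigma(1-\sigma))$. Equality holds for $p=q$ and $z=w=R(1+e^{\ii\beta})$. This point lies in $L$, because $\cos\beta+\cos2\beta=(2\sigma-1)(\sigma+1)>0$.
\end{proof}

For $\alpha>\pi/4$ the largest entry of an active matrix need not be diagonal, so a separate estimate is required.

\begin{lemma}\label{lem:off}
Let $\alpha>\pi/4$ and $A\in\St_n(\alpha)$. For distinct $j,l>k$,
\[
|a^{(k)}_{lj}|\le G(\alpha)\,\frac{|a_{jj}+a_{ll}|}2 .
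\]
\end{lemma}

\begin{proof}
Pass to the principal submatrix with indices $1,\dots,k,j,l$, and put
\[
p=\frac{p_{jj}+p_{ll}}2,\qquad q=\frac{q_{jj}+q_{ll}}2,\qquad p_0=-p_{jl},\qquad q_0=-q_{jl}.
\]
Replacing $A$ by $\bar A$ if necessary, assume $p_0\ge q_0$. Let
\[
\psi=\max\{0,\pi/3-\alpha\},\qquad \nu_\pm=\frac1{2\cos(\alpha\pm\psi)}.
\]
Then $\nu_+\ge1$ and $\nu_-\ge1/2>2\cos\alpha-1$. Therefore
\begin{equation}\label{eq:direct}
|a_{lj}|\le(p_0-q_0)+2q_0\cos\alpha\le\nu_+p_0+\nu_-q_0 .
\end{equation}

Decompose $P$ and $Q$ by Lemma \ref{lem:edge}, and delete from each the term with support $\{j,l\}$, if there is one. Call the results $P'$ and $Q'$, and let $A'=e^{\ii\alpha}P'+e^{-\ii\alpha}Q'$. Since $g_j^2+g_l^2\ge2|g_jg_l|$,
\[
p'_{jj}+p'_{ll}\le2(p-p_0),\qquad q'_{jj}+q'_{ll}\le2(q-q_0).
\]
Choose $x$ with $x_j=1$, $x_l=0$ and $(Ax)_m=0$ for $m\le k$. Then $(A'x)_m=0$ for $m\le k$, and $(A'x)_l=\Delta$, where $\Delta=a^{(k)}_{lj}-a_{lj}$. Define $f_m=e^{-\ii\psi}x_m$ for $m\le k$ and $f_j=0$. Choose $f_l$ of modulus $1$ so that $(A'x)^*f=\bar\Delta f_l=-|\Delta|$.

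Every remaining edge vector has $g_jg_l=0$. With $w=\sum_{m\le k}g_mx_m$, we get
\[
\RE\bigl[e^{\mp\ii\alpha}(g^\top f)\overline{(g^\top x)}\bigr]
\ge|w|^2\cos(\alpha\pm\psi)-(|g_j|+|g_l|)|w|\ge-\frac{\nu_\pm}2(g_j^2+g_l^2).
\]
Sum these inequalities, with the upper signs for $P'$ and the lower signs for $Q'$. The result is $|\Delta|\le\nu_+(p-p_0)+\nu_-(q-q_0)$. Together with \eqref{eq:direct}, this gives
\[
|a^{(k)}_{lj}|\le\nu_+p+\nu_-q
=\frac{\RE\bigl[e^{-\ii\psi}(pe^{\ii\alpha}+qe^{-\ii\alpha})\bigr]}{2\cos(\alpha+\psi)\cos(\alpha-\psi)}
\le\frac{|a_{jj}+a_{ll}|/2}{2(\cos^2\alpha-\sin^2\psi)}.
\]
Finally, $\sin\psi\le1-\sin\alpha$, because $\sin(\pi/3-\alpha)+\sin\alpha=\cos(\alpha-\pi/6)\le1$. So the last denominator is at least $4\sin\alpha(1-\sin\alpha)$, which equals $1/G(\alpha)$ by Lemma \ref{lem:G}.
\end{proof}

We can now prove the two main results.

\begin{theorem}\label{th:angle}
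For $0<\alpha<\pi/2$ and $n\ge3$,
\[
\sup_{A\in\St_n(\alpha)}\rho_n(A)=G(\alpha).
\]
The upper bound holds for all $n$.
\end{theorem}

\begin{proof}
Theorem \ref{th:pivot}(i) gives
\begin{equation}\label{eq:diag}
|a^{(k)}_{jj}|\le G(\alpha)|a_{jj}| .
\end{equation}
The off-diagonal entries are covered by Lemma \ref{lem:H} if $\alpha\le\pi/4$, and by Lemma \ref{lem:off} otherwise. Hence $\rho_n(A)\le G(\alpha)$. The interior of $L$ is dense in $L$, so Theorem \ref{th:pivot}(ii) provides matrices of order $3$ with growth factors arbitrarily close to $G(\alpha)$. For $n>3$, take their direct sums with a small positive multiple of the identity.
\end{proof}

\begin{theorem}\label{th:main}
Let $A=B+\ii C$, where $B$ and $C$ are Stieltjes matrices of order $n$, and let $\kappa=\max\{\kappa_s(B),\kappa_s(C)\}$. Then
\begin{equation}\label{eq:main}
\rho_n(A)\le1+\frac{\sqrt2-1}2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2<\frac{1+\sqrt2}2 .
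\end{equation}
For every $n\ge3$ and $\kappa\ge1$, there is such a matrix with $\kappa_s(B)=\kappa_s(C)=\kappa$ for which the first inequality is an equality.
\end{theorem}

\begin{proof}
Note that $e^{-\ii\pi/4}A\in\St_n(\pi/4)$. By Lemma \ref{lem:H}, it is enough to bound $a^{(k)}_{jj}$ for $j>k\ge1$. Put $r=(\kappa-1)/(\kappa+1)$ and fix $\mu\in(r^2,1)$.

In the principal submatrix with indices $1,\dots,k,j$, replace $a_{jj}$ by $\mu a_{jj}$. By Lemma \ref{lem:W}, the real and imaginary parts stay positive definite, so they are still Stieltjes matrices. The last pivot becomes $a^{(k)}_{jj}-(1-\mu)a_{jj}$. Now \eqref{eq:diag} and Lemma \ref{lem:G} give
\[
|a^{(k)}_{jj}|\le(1-\mu)|a_{jj}|+\frac{1+\sqrt2}2\,\mu|a_{jj}| .
\]
Letting $\mu\downarrow r^2$ proves \eqref{eq:main}.

For equality, let $\lambda=1+\sqrt2$ and
\begin{equation}\label{eq:extremal}
B=\begin{pmatrix}1&0&-2r\\0&\lambda&0\\-2r&0&4\end{pmatrix},\qquad
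C=\begin{pmatrix}\lambda&0&0\\0&1&-2r\\0&-2r&4\end{pmatrix}.
\end{equation}
After scaling to unit diagonal, both matrices have eigenvalues $1$ and $1\pm r$. Their scaled condition numbers are therefore at most $\kappa$, and Lemma \ref{lem:W} shows that they are at least $\kappa$. The entry of $A$ with largest modulus is $a_{33}=4(1+\ii)$. Since
\begin{equation}\label{eq:lambda}
\frac1{\lambda+\ii}-\frac1{1+\ii\lambda}=\frac{(\lambda-1)(1+\ii)}{1+\lambda^2}=\frac{\sqrt2-1}2(1+\ii),
\end{equation}
we find
\[
a^{(2)}_{33}=4(1+\ii)-\frac{4r^2}{1+\ii\lambda}+\frac{4r^2}{\lambda+\ii}=\Bigl(1+\frac{\sqrt2-1}2\,r^2\Bigr)a_{33}.
\]
For $n>3$, take the direct sum with $(1+\ii)I$.
\end{proof}

\begin{remark}\label{rem:unscaled}
Since $\kappa_s(H)\le\kappa(H)$, the bound \eqref{eq:main} also holds with the ordinary condition numbers used in \eqref{eq:GGL}. We do not claim equality at a fixed ordinary condition number. However, the matrices \eqref{eq:extremal} have $\kappa(B)=\kappa(C)\le25/(4(1-r^2))$, because their extreme eigenvalues have sum $5$ and product $4(1-r^2)$. So, for $n\ge3$ and $K\ge25/4$, the worst growth factor over Stieltjes parts with $\kappa(B),\kappa(C)\le K$ is
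\[
\frac{1+\sqrt2}2-\frac{\sqrt2-1}2\,\varepsilon_K,\qquad\text{where}\quad\frac{4K}{(K+1)^2}\le\varepsilon_K\le\frac{25}{4K}.
\]
\end{remark}

\section{Numerical examples}\label{sec3}

All values in this section come from closed formulas. Table \ref{tab1} compares the two bounds in terms of $\kappa$.

\begin{table}[htbp]
\centering
\caption{Bounds on the growth factor, rounded to four decimals.}\label{tab1}
\begin{tabular}{ccc}
\toprule
$\kappa$&Higham matrices, \eqref{eq:GGL}&Stieltjes parts, \eqref{eq:main}\\
\midrule
$3$&1.2500&1.0518\\
$9$&1.6400&1.1325\\
$19$&1.8100&1.1678\\
$99$&1.9604&1.1989\\
$\infty$&2.0000&1.2071\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Five-point matrices approach the constant.}
Let $K_0$ be the five-point Dirichlet Laplacian on an $m\times m$ grid, $m\ge3$, with diagonal entries $4$. Choose a node $o$ with four neighbours $E,W,N,S$ in the grid. With $\lambda=1+\sqrt2$ and $\varepsilon>0$, put
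\begin{align*}
B&=\sum_{l\in\{E,W\}}(\uv_o-\uv_l)(\uv_o-\uv_l)^\top+\lambda\sum_{l\in\{N,S\}}\uv_l\uv_l^\top+\varepsilon K_0,\\
C&=\sum_{l\in\{N,S\}}(\uv_o-\uv_l)(\uv_o-\uv_l)^\top+\lambda\sum_{l\in\{E,W\}}\uv_l\uv_l^\top+\varepsilon K_0 .
\end{align*}
These are diagonally dominant Stieltjes matrices with the five-point pattern. Use the red--black ordering in which $o$ is black. As $\varepsilon\to0$, the largest modulus of an entry of $B+\ii C$ tends to $|2+2\ii|$, since $1+\lambda^2<8$. No two red nodes are adjacent. So, by \eqref{eq:lambda}, the entry at $o$ after their elimination tends to
\[
2+2\ii-\frac2{1+\ii\lambda}+\frac2{\lambda+\ii}=\frac{1+\sqrt2}2\,(2+2\ii).
\]
Thus diagonal dominance and the five-point pattern together permit no smaller constant.

\paragraph{The Pad\'e problem has no growth.}
The test matrix of \cite{GGL} is
\[
A=\Bigl(K+\frac{3-\sqrt3}\tau I\Bigr)+\ii\Bigl(K+\frac{3+\sqrt3}\tau I\Bigr)
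=e^{\ii\pi/3}\Bigl(e^{\ii\pi/12}\,\frac{2\sqrt6}\tau I+e^{-\ii\pi/12}\sqrt2\,K\Bigr),
\]
where $K$ is a positive multiple of $K_0$. The values of the bound \eqref{eq:GGL} reported there range from $1.9722$ to $1.9997$. As $\pi/12<\pi/8$, Theorem \ref{th:angle} and Lemma \ref{lem:G} show that $\rho_n(A)=1$. This holds for every $\tau>0$, every Stieltjes matrix $K$ and every symmetric ordering.

\paragraph{Shifted Helmholtz matrices.}
Let $A=K-(1-\ii\eta)M$, where $K$ is a Stieltjes matrix, $M$ is positive diagonal and $\eta>0$. Then $e^{-\ii\alpha}A\in\St_n(\alpha)$ with $2\alpha=\pi-\arctan\eta$. For $\eta=1/2$, Theorem \ref{th:angle} gives $\rho_n(A)\le G(\alpha)\approx9.60$, while $\sec^2\alpha\approx18.94$.

\paragraph{Agreement of signs is not enough.}
In view of \eqref{eq:old}, one might hope to replace the Stieltjes hypothesis by the condition $b_{jl}c_{jl}\ge0$ for all $j,l$. This restores the constant $2$. For small $\varepsilon>0$ let
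\[
A_0=F\operatorname{diag}(1,\ii,1+\ii)F^\top,\qquad
F=\begin{pmatrix}-\varepsilon&0&1/2\\0&-\varepsilon&1/2\\1&1&0\end{pmatrix}.
\]
Both parts of $A_0$ are positive semidefinite, and its entry of largest modulus is $a_{33}=1+\ii$. Its leading minors of orders $2$ and $3$ are $\ii\varepsilon^2(\varepsilon^2+1/2)$ and $\ii\varepsilon^2(1+\ii)$. The last pivot is therefore $2(1+\ii)/(1+2\varepsilon^2)$. Hence the Higham matrices $A_0+\eta(1+\ii)I$ have growth factors tending to $2$ as first $\eta\downarrow0$ and then $\varepsilon\downarrow0$. In both of their parts, the only positive off-diagonal entries are in positions $(1,2)$ and $(2,1)$.

\section{Conclusions}\label{sec4}

For Higham matrices of order $n\ge3$ with Stieltjes parts, the optimal constant in the growth bound is $(1+\sqrt2)/2$. Theorem \ref{th:main} gives the exact dependence on the scaled condition numbers, and Theorem \ref{th:angle} treats an arbitrary angle between the two parts. In both theorems the worst case already occurs for a star with two arms, although elimination does not preserve the sign condition. The exact worst case at a fixed unscaled condition number remains open, within the limits given in Remark \ref{rem:unscaled}.

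\end{document}
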